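# Sharp Approximation Rates of R-adaptive DeepONet for Convex Conservation Laws and the Viscous Burgers' Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** R-adaptive DeepONet represents the output of a solution operator by two DeepONets, one for a coordinate transformation and one for the solution in the new coordinate. Zhu, Chen and Deng obtained the $L^2$ error $O(n^{-3/2})$ with $n$ trunk basis functions for two one-parameter families of initial data. We determine the optimal error over all input distributions on a sufficiently large ball of piecewise $W^{s,\infty}$ data, for every integer $s\ge2$ and with no assumption on the shocks that form. For uniformly convex conservation laws it is of order $n^{-(s+1)/2}$. For Burgers' equation with viscosity $\nu$ it is of order
$$n^{-(s+1)/2}\,(1+\nu n^{s+1})^{-1/2},\qquad 0\le\nu\le cn^{-2},$$
and the upper bound holds uniformly for $0\le \nu\le1$. The lower bound allows arbitrary trunk and branch functions. For stationary Gaussian data of class $C^s$, the error for Burgers' equation improves to $O(n^{-s}\sqrt{\log n})$, again uniformly in the viscosity.

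## 1. Introduction

Solutions of conservation laws steepen into shocks, and a small viscosity replaces the shocks by thin layers. The number and position of these structures depend on the initial data. This makes the map from the data to the solution hard to approximate in any fixed basis.

Operator learning meets this difficulty directly. The output of a DeepONet [12] lies in the span of $n$ trunk functions, and for moving discontinuities its error decays no faster than $n^{-1}$ [9, 10]. Zhu, Chen and Deng [21] proposed the R-adaptive DeepONet, in which a second DeepONet supplies an input-dependent change of coordinates. Their main approximation theorems give the rate $n^{-3/2}$ for translates of a box wave under linear advection, and for translates of a sine wave under the inviscid Burgers' equation. They do not treat general data or lower bounds for the new architecture, and they study the viscous equation only numerically.

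Several other nonlinear reconstructions have been analyzed. Lanthaler et al. [10] proved efficient approximation by Shift-DeepONets and Fourier neural operators for box and sine waves. In model reduction, the composition used in [21] appears as registration [17] and as transported subspaces [14]; see the survey [7]. Rim and Welper [16] represented the time evolution of a given entropy solution by a deeper composition of low rank. Antil et al. [1] bounded the widths of a trajectory in transport coordinates by $O(n^{-1})$ after shocks form and by $O(n^{-2})$ before. Related neural operator architectures appear in [4, 11], and entropy lower bounds for linear parametric transport appear in [15].

The closest result for general data is the regularity theorem of DeVore and Lucier [5]; see also [2]. It shows that inviscid convex conservation laws preserve high-order $L^1$ approximability by splines with free knots. For smooth fluxes, interpolating this with the bound on the total variation leads to spline rates in $L^2$ with any exponent below $(s+1)/2$. That theory does not cover viscosity. It also leaves open whether specially designed trunk functions can do better than splines.

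In this paper we prove three results.

1. An upper bound for every distribution of piecewise smooth data, with a constant independent of the viscosity (Theorem 3.5). It rests on a new free-knot estimate for the viscous Burgers' equation (Proposition 3.4).
2. A matching lower bound for all R-adaptive systems, with no logarithmic gap (Theorems 3.3 and 3.6). In particular, the inviscid rate $n^{-3/2}$ holds on a whole ball of piecewise $W^{2,\infty}$ data and is optimal there. Each further derivative gains exactly one half in the exponent.
3. The rate $n^{-3}\sqrt{\log n}$, uniformly in the viscosity, for the Gaussian random field used in the experiments of [21] (Corollary 3.8).

As in [21], complexity is measured by the number of trunk basis functions. We do not bound the size of the branch nets or the number of sensors.

Section 2 fixes the setting. Section 3 states the results and applies them to examples, and Section 4 concludes. The longer proofs are in the appendices.

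## 2. Operator Learning and R-adaptive DeepONet

### 2.1. Problem setting

Fix $T>0$ and an integer $s\ge2$. On $\mathbb T=\mathbb R/\mathbb Z$ consider
$$\partial_tu+\partial_xf(u)=\nu\,\partial_{xx}u,\qquad u(\cdot,0)=\bar u,$$
in one of two situations:

* **(P1)** $f\in C^{s+1}(\mathbb R)$, $\inf f''>0$, and $\nu=0$;
* **(P2)** $f(u)=u^2/2$ and $0\le\nu\le1$.

Let $\mathcal G(\bar u)=u(\cdot,T)$, where $u$ is the entropy solution if $\nu=0$. We regard outputs as elements of $L^2(0,1)$.

The class $\mathcal A^s_{M,K}$ consists of the right-continuous $1$-periodic functions $\bar u$ with the following property. There is a $1$-periodic set $B$, with at most $K$ points per period, such that on each component of $\mathbb R\setminus B$ we have $\bar u\in W^{s,\infty}$ and $|\bar u^{(j)}|\le M$ for $0\le j\le s$. The set $B$ may depend on $\bar u$.

An input measure is a probability measure $\mu$ on $\bigcup_M\mathcal A^s_{M,K}$, Borel for the $L^2$ topology, with $\mathbb E_{\bar u\sim\mu}\|\mathcal G(\bar u)\|_{L^2}^2<\infty$. The map $\mathcal G$ is Borel because it is an $L^1$ contraction.

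### 2.2. R-adaptive DeepONet systems

Following [21], an *R-adaptive system with $n$ basis functions* is a pair
$$\mathcal T_{\theta_T}(\bar u)=\sum_{k=1}^n\beta_k(\bar u)\tau_k,\qquad \tilde{\mathcal G}_{\theta_G}(\bar u)=\sum_{k=1}^n\tilde\beta_k(\bar u)\tilde\tau_k,$$
such that $\mathcal T_{\theta_T}(\bar u)$ is a homeomorphism of $[0,1]$ for every input. Its error is
$$\mathcal E=\Big(\mathbb E_{\bar u\sim\mu}\big\|\mathcal G(\bar u)-\tilde{\mathcal G}_{\theta_G}(\bar u)\circ(\mathcal T_{\theta_T}(\bar u))^{-1}\big\|_{L^2}^2\Big)^{1/2}.$$
We write $\mathcal E_n(\mu)$ for the infimum of $\mathcal E$ over systems whose trunk functions are ReLU networks and whose branch functions are ReLU networks of finitely many point values of $\bar u$.

### 2.3. Lagrangian form of the solution

Put $X(y)=y+Tf'(\bar u(y))$ and $\varepsilon=2\nu T$. In both problems,
$$f'(u(x,T))=\frac{x-Y(x)}{T}\quad\text{a.e.},\tag{2.1}$$
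where $Y$ is nondecreasing and $Y(x+1)=Y(x)+1$.

For $\nu=0$ this is the Lax–Oleinik formula [3]. Here $Y(x)$ is the smallest minimizer of $y\mapsto\int_0^y\bar u+Tf^*((x-y)/T)$, and $f^*$ is the Legendre transform of $f$. Minimality gives
$$X(Y(x)-)\le x\le X(Y(x)+).\tag{2.2}$$

For $\nu>0$ it is the Cole–Hopf formula [8]. Here $Y(x)=\mathrm E_x[y]$ is the mean of the probability measure $\mathrm P_x$ on $\mathbb R$ with density proportional to $\exp\big(\varepsilon^{-1}\int_0^y(x-X(y'))\,dy'\big)$. Let $\kappa_k$ denote the $k$th cumulant under $\mathrm P_x$. Differentiating the normalizing constant in $x$ gives
$$\log \mathrm E_x[e^{ty/\varepsilon}]=\frac1\varepsilon\int_x^{x+t}Y,\qquad Y^{(j)}(x)=\varepsilon^{-j}\kappa_{j+1}(y).\tag{2.3}$$
If $G\in C^1$ and $G,G'$ have polynomial growth, integration by parts gives
$$\mathrm E_x[(X(y)-x)G(y)]=\varepsilon\,\mathrm E_x[G'(y)].\tag{2.4}$$

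## 3. Theoretical Analysis

We first bound the reconstruction error of R-adaptive systems without reference to an equation, and then apply these bounds to (P1) and (P2). Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\simeq$ depend only on $s,f,T,M,K$. They never depend on $n$ or $\nu$.

### 3.1. Bounds of the reconstruction error

The outputs of an R-adaptive system do not lie in an $n$-dimensional space, so the spectral lower bound of [9] does not apply. The following lemma replaces it.

**Lemma 3.1.** *For each $\Lambda\ge1$ there is an integer $R=R(s,\Lambda)$ with the following property. Let $n\ge1$ and $N=Rn$. Let $J\subset[0,1]$ be an interval with $|J|\ge(4N)^{-s}$, divided into $N$ equal cells. Let $A>0$, and let $F:J\to\mathbb R$ be the sum of an affine function and a function with Lipschitz constant at most $\Lambda AN/|J|$. Suppose that functions $u_\sigma\in L^2(0,1)$, $\sigma\in\{\pm1\}^N$, satisfy*
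$$\sigma_j(u_\sigma-F)\ge A\quad\text{on the middle half of the $j$th cell},\qquad 1\le j\le N.$$
*Let $U,V$ be linear spaces of Borel functions on $[0,1]$, each of dimension at most $n$. Then, for at least half of all $\sigma$,*
$$\|u_\sigma-g\circ\Phi^{-1}\|_{L^2}\ge10^{-2}A|J|^{1/2}$$
*for every $g\in V$ and every homeomorphism $\Phi\in U$ of $[0,1]$.*

The proof is in Appendix A. Counting sign patterns is a classical way to obtain such bounds; see [13]. The additional step here is to reduce all admissible coordinate maps to $e^{O(n)}$ classes. A direct covering would give $e^{O(n\log n)}$ classes and lose a logarithm.

For the upper bound, let $\Sigma_{m,D}$ be the set of functions on $[0,1]$ that are polynomials of degree less than $D$ on each of at most $m$ intervals. The knots are free and continuity is not required. All distances are taken in $L^2(0,1)$.

**Lemma 3.2.** *For every input measure $\mu$,*
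$$\mathcal E_{mD}(\mu)^2\le\mathbb E_{\bar u\sim\mu}\operatorname{dist}(\mathcal G(\bar u),\Sigma_{m,D})^2 .$$

The proof, in Appendix B, extends the finite element construction of [21]. Bijectivity of the coordinate map is assumed there; here it is built into the branch net.

### 3.2. Sharp approximation rates

We begin with the lower bound.

**Theorem 3.3.** *Consider (P1) or (P2). There are $M_0,c>0$, depending only on $s,f,T$, such that the following holds for $n\ge1$ and $\nu\le cn^{-2}$. There is a finitely supported measure $\mu$ on $\mathcal A^s_{M_0,0}$ for which every R-adaptive system with $n$ basis functions satisfies*
$$\mathcal E\ge c\,n^{-(s+1)/2}(1+\nu n^{s+1})^{-1/2}.$$
*The trunk functions may be arbitrary Borel functions, and the branch functions may be arbitrary.*

The proof is in Appendix C. It uses data whose characteristics almost meet at time $T$. A fixed portion of the data, with all its fine detail, is then compressed into a thin front.

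The upper bound comes from the following estimate for a single solution.

**Proposition 3.4.** *Consider (P1) or (P2) with $\bar u\in\mathcal A^s_{M,K}$. Let $L\ge\max\{1,\varepsilon\}$ be such that $|X(y)-y|\le L$, and $|X^{(j)}|\le L$ off $B$ for $1\le j\le s$. Then for all $n\ge1$,*
$$\operatorname{dist}(Y,\Sigma_{Cn,s+1})^2\le CL^2n^{-2s}\int_0^1\frac{dy}{|X'(y)|+Ln^{1-s}+\varepsilon n^2},$$
*where the integer $C$ depends only on $s$ and $K$.*

The proof is in Appendix D. It partitions the $y$-axis according to the size of $X'$ and estimates the cumulants of $\mathrm P_x$ on each part. Shocks never have to be located or counted.

**Theorem 3.5.** *Consider (P1) or (P2). For every $n\ge1$ and every input measure $\mu$ on $\mathcal A^s_{M,K}$,*
$$\mathcal E_n(\mu)\lesssim n^{-s}\Big(\mathbb E_{\bar u\sim\mu}\int_0^1\frac{dy}{|X'(y)|+n^{1-s}+\nu n^2}\Big)^{1/2}\le\frac{n^{-(s+1)/2}}{\sqrt{1+\nu n^{s+1}}}.\tag{3.1}$$

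*Proof.* The second inequality follows by dropping $|X'|$. For the first, we can take $L\simeq1$ in Proposition 3.4. By (2.1), $v=f'(\mathcal G(\bar u))$ satisfies the same spline estimate as $Y$, up to a constant. In (P2) we have $v=\mathcal G(\bar u)$.

In (P1) we must compose with $(f')^{-1}\in C^s$. The function $v$ is bounded and has variation at most $2/T$. After adding $O(n)$ knots, its oscillation on each open cell is $O(1/n)$. Let $S$ be the cellwise $L^2$ projection of $v$ onto polynomials of degree at most $s$. Its error is no larger than that of the original spline.

The projection preserves constants and is bounded in $L^\infty$. Hence $|S-v_0|\lesssim1/n$ on each cell, where $v_0$ is a value of $v$ there. If $Q$ is the Taylor polynomial of degree $s-1$ of $(f')^{-1}$ at $v_0$, then
$$|\mathcal G(\bar u)-Q(S)|\lesssim|v-S|+n^{-s}.$$
The term $n^{-s}$ can be absorbed, because the integral in (3.1) is bounded below when $\nu=0$.

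In both problems we have thus approximated $\mathcal G(\bar u)$ from $\Sigma_{Cn,s^2}$. Lemma 3.2 gives (3.1) with $\mathcal E_{C'n}$ on the left. The middle expression changes by a bounded factor when $n$ is replaced by $\lfloor n/C'\rfloor$, and for $n<C'$ the bound $\mathcal E_n\le M$ suffices. ∎

Theorems 3.3 and 3.5 together give the main result.

**Theorem 3.6.** *Consider (P1) or (P2), and let $M\ge M_0$ and $K\ge0$. For all $n\ge1$ and $0\le\nu\le cn^{-2}$,*
$$\sup_{\mu\text{ on }\mathcal A^s_{M,K}}\mathcal E_n(\mu)\ \simeq\ \frac{n^{-(s+1)/2}}{\sqrt{1+\nu n^{s+1}}}.$$

Viscosity therefore has no effect on the optimal order until $n\simeq\nu^{-1/(s+1)}$. After that the exponent doubles, from $(s+1)/2$ to $s+1$.

Restrictions on both $M$ and $\nu$ are necessary. For small $M$ we have $X'\ge1/2$, and (3.1) gives $O(n^{-s})$. For fixed $\nu>0$ the outputs are bounded in every $C^k$, so the error eventually decays faster than any power of $n$.

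### 3.3. Approximation properties for concrete examples

#### 3.3.1. Linear advection and inviscid Burgers' equation

The two families in [21] are much easier than the worst case. They are posed with period $2\pi$, which reduces to our setting by rescaling $x$ and $t$. Parts (ii) and (iii) below adapt observations made for Shift-DeepONet in [10].

**Corollary 3.7.**

*(i) For linear advection with constant speed and any $M>0$, the supremum of $\mathcal E_n(\mu)$ over $\mu$ on $\mathcal A^s_{M,K}$ is of order $n^{-s}$.*

*(ii) For advected box waves, $\mathcal E_3(\mu)=0$.*

*(iii) For the inviscid Burgers' equation with data $-\sin(x-\zeta)$ and $T>1$, we have $\mathcal E_n(\mu)\lesssim e^{-c'n}$ with $c'=c'(T)>0$.*

*Proof.* (i) For the upper bound, apply Lemma 3.2 with a uniform mesh enriched by the translated points of $B$. For the lower bound, apply Lemma 3.1 with $J=[0,1]$ and $F=0$ to signed sums of $N$ smooth bumps of height $A\simeq N^{-s}$.

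(ii) Every output belongs to $\Sigma_{3,1}$.

(iii) Take $\zeta=0$, and let $y_*\in(0,\pi)$ solve $y_*=T\sin y_*$. The minimizers of $T\cos y+(x-y)^2/2$ are $\pm y_*$ at $x=0$, and $2\pi\pm y_*$ at $x=2\pi$. Minimizers are monotone in $x$, so $Y(x)\in[y_*,2\pi-y_*]$ for $0<x<2\pi$. On this interval $X'\ge1-y_*\cot y_*>0$.

Hence the solution on $(0,2\pi)$ extends analytically to a neighborhood of $[0,2\pi]$, and polynomials approximate it at a geometric rate. Every translate consists of at most two such pieces, so Lemma 3.2 applies with $m=2$. ∎

#### 3.3.2. Viscous Burgers' equation with Gaussian data

The focusing used in Theorem 3.3 is unlikely for Gaussian data, and the integral in Proposition 3.4 detects this.

**Corollary 3.8.** *Consider (P2), and let $\mu$ be a centered, translation-invariant Gaussian measure on $C^s(\mathbb T)$. Then*
$$\mathcal E_n(\mu)\le C(s,T,\mu)\,n^{-s}\sqrt{\log n}\qquad\text{for all }n\ge2,\ 0\le\nu\le1 .$$

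*Proof.* Take $L=1+2T+T\|\bar u\|_{C^s}$ and $Z=\bar u'(0)$. Proposition 3.4, Lemma 3.2 and translation invariance give
$$\mathcal E_{Cn}(\mu)^2\le Cn^{-2s}\,\mathbb E\frac{L^2}{|1+TZ|+n^{1-s}}.$$
By Fernique's theorem $\mathbb EL^2<\infty$, which settles the case where $Z=0$ almost surely.

Otherwise write $\bar u=\bar u_\perp+Zk$ with $k=\mathbb E[Z\bar u]/\mathbb E[Z^2]\in C^s$. The field $\bar u_\perp$ is independent of $Z$, so $\mathbb E[L^2\mid Z]\le C(1+Z^2)$. Integrating against the Gaussian density of $Z$ bounds the expectation by $C\log n$. ∎

The experiments in [21] use $\mu=\mathcal N(0,25^2(-\Delta+5^2I)^{-4})$. The standard deviation of the $k$th Fourier coefficient is of order $k^{-4}$. Increments of $\bar u'''$ over a distance $h$ therefore have variance $O(h)$, and the samples are $C^3$ by Kolmogorov's criterion. Corollary 3.8 gives the rate $n^{-3}\sqrt{\log n}$ for all $\nu\in[0,1]$.

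## 4. Conclusion and Discussion

We have determined the optimal order of approximation by R-adaptive DeepONets for piecewise smooth data, both for uniformly convex conservation laws and for Burgers' equation with $\nu\le cn^{-2}$. Piecewise polynomials on a moving mesh attain this order, and no other choice of trunk functions improves it. The data that force the lower bound produce compression waves that have not yet broken into shocks.

The upper bounds assert the existence of networks. They do not cover training, or meshes generated by a prescribed monitor function. We also leave open the viscous problem for a general convex flux, and whether the logarithm in Corollary 3.8 is needed.

## Appendix A. Proof of Lemma 3.1

We use three standard facts; see [19].

* A set of diameter at most $D$ in a seminormed space of dimension at most $n$ splits into at most $(1+4D/t)^n$ sets of diameter at most $t$.
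* If $v$ ranges over a function space of dimension at most $k\le N$, the sets $\{v>0\}$ have at most $(eN/k)^k$ traces on $N$ given points (Sauer–Shelah).
* A uniformly random $\sigma$ agrees with a fixed sign vector in at least $3N/4$ places with probability at most $e^{-N/8}$ (Hoeffding).

Call $\sigma$ *approximable* if the asserted inequality fails for some pair $(\Phi,g)$. We count the $\sigma$ that are approximable with increasing $\Phi$. Decreasing maps are treated by the reflection $\xi\mapsto1-\xi$, and at most double the bound. Put $\eta=10^{-3}$ and assume $R\ge4$.

**Step 1: Normalization.** Subtract the affine part $\ell$ of $F$, divide by $A$, and rescale the physical variable so that $J$ becomes $[0,1]$. This replaces $g$ by $(g-\ell\circ\Phi)/A$, which lies in the space $Z=U+V+\mathbb R$ of dimension at most $2n+1$.

Now $F$ is $\Lambda N$-Lipschitz, and $\sigma_j(u_\sigma-F)\ge1$ on the middle half of the $j$th cell. The range of each $\Phi$ contains $[0,1]$ and has length $D=1/|J|\le(4N)^s$. If $(\Phi,g)$ approximates $\sigma$, Chebyshev's inequality gives
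$$\big|\{x\in[0,1]:|u_\sigma-g\circ\Phi^{-1}|>1/2\}\big|\le\eta.\tag{A.1}$$

**Step 2: Localization.** The Stieltjes measures $d\Phi$ are nonatomic and span a space of dimension at most $n$. Choose an Auerbach basis $(m_i)$ of this space for the total variation norm, so that the basis vectors and the coordinate functionals all have norm one. Then every $d\Phi$ is dominated by the nonatomic measure $D\sum_i|m_i|$, whose mass is at most $nD$.

Split the computational interval into at most $\lceil nD/\eta\rceil$ intervals, each of mass at most $\eta$ for this measure. Given $\Phi$, let $\Xi$ be the union of those intervals that $\Phi$ maps into $[0,1]$. Then $\Xi$ is an interval, and
$$|[0,1]\setminus\Phi(\Xi)|\le2\eta.\tag{A.2}$$
There are at most $C(s)N^{2s+2}$ possible intervals $\Xi$.

**Step 3: Classes of coordinate maps.** Fix $\Xi$ and consider the maps associated with it. The measures $d\Phi|_\Xi$ have mass at most one. They split into at most $(1+8/\eta)^n$ groups of diameter at most $\eta$ in total variation. Fix a group, and let $\rho$ be one of its measures.

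Choose points $\xi_0<\dots<\xi_n$ dividing $\Xi$ into $n$ intervals of equal $\rho$-mass. The integers $k_i=\lfloor n\Phi(\xi_i)\rfloor$ form a nondecreasing sequence in $\{0,\dots,n\}$, and there are $\binom{2n+1}{n}\le4^n$ such sequences. Two maps with the same sequence satisfy
$$\|\Phi-\tilde\Phi\|_{L^1(\rho)}\le\frac1n\sum_{i=1}^n\frac{k_i-k_{i-1}+1}{n}\le\frac2n.$$
By the volume bound, the maps with a given sequence split into at most $(1+64\Lambda R/\eta)^n$ classes of $L^1(\rho)$-diameter at most $\eta/(8\Lambda N)$. In total there are at most $C(s)N^{2s+2}(C\Lambda R)^n$ classes.

**Step 4: Counting signs.** Fix a class and a member $\Phi_0$ of it. Suppose that $(\Phi,g)$ approximates $\sigma$, with $\Phi$ in this class. Consider the two subsets of $\Xi$ on which
$$|u_\sigma\circ\Phi-g|>\frac12,\qquad\text{respectively}\qquad|\Phi-\Phi_0|>\frac1{8\Lambda N}.$$
The first has $d\Phi$-measure at most $\eta$, by (A.1). The second has $\rho$-measure at most $\eta$, by Markov's inequality. Each therefore has $d\Phi_0$-measure at most $2\eta$. By (A.2), for all $x\in[0,1]$ outside a set $E$ with $|E|\le6\eta$, the point $\xi=\Phi_0^{-1}(x)$ lies in $\Xi$ and in neither subset.

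Let $x_j(t)=(j-1+t)/N$ for $t\in[3/8,5/8]$. If $x=x_j(t)\notin E$, then $\Phi(\xi)$ lies in the middle half of the $j$th cell. Hence
$$\sigma_j\,(g\circ\Phi_0^{-1}-F)(x_j(t))\ge1-\tfrac12-\tfrac18>0.$$
On average over $t$, at most $24\eta N<N/8$ of the points $x_j(t)$ lie in $E$. So for at least half of the values of $t$, the signs of $g\circ\Phi_0^{-1}-F$ at these points agree with $\sigma$ in at least $3N/4$ places. By averaging over $\sigma$, a single $t$ has this property for at least half of the $\sigma$ that are approximable from the class.

The functions $g\circ\Phi_0^{-1}-F$ with $g\in Z$ lie in a fixed space of dimension at most $4n$. For this $t$ they produce at most $R^{4n}$ sign vectors. The class therefore accounts for at most a fraction $2R^{4n}e^{-N/8}$ of all $\sigma$. Summing over the classes, the fraction of approximable $\sigma$ is at most
$$C(s)(Rn)^{2s+2}\big(C\Lambda R^5e^{-R/8}\big)^n.$$
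If $R$ is large in terms of $s$ and $\Lambda$, this is at most $1/2$ for all $n\ge1$. ∎

## Appendix B. Proof of Lemma 3.2

**Step 1: Selection of parameters.** Let $p$ consist of knots $0=x_0\le\dots\le x_m=1$ and coefficients $c_{jl}$ with $1\le j\le m$ and $0\le l<D$. Define
$$S_p(x)=\sum_lc_{jl}\Big(\frac{x-x_{j-1}}{x_j-x_{j-1}}\Big)^l\quad\text{on }(x_{j-1},x_j).$$
The map $p\mapsto S_p$ is continuous into $L^2$, and its range is $\Sigma_{m,D}$.

From a dense sequence of parameters, select the first one whose error is within a given tolerance of $\operatorname{dist}(\mathcal G(\bar u),\Sigma_{m,D})$. If its index is very large, use the zero spline instead. This gives a Borel map $\bar u\mapsto p(\bar u)$ with finitely many values, whose mean square error is arbitrarily close to the right-hand side of the lemma.

**Step 2: Branch nets.** The point values of $\bar u$ are Borel, being limits of one-sided averages. The values at dyadic points generate the Borel $\sigma$-algebra, because the piecewise constant interpolants converge to $\bar u$ in $L^2$. By martingale convergence and universal approximation, $p$ is the almost sure limit of a sequence of ReLU networks of finitely many point values.

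Append ReLU layers that do the following:

* clip the coefficients to a fixed interval containing all their target values;
* replace the interior knots by their running maxima, clipped to $[0,1]$, and keep $x_0=0$ and $x_m=1$;
* replace $x_j$ by $(1-t)x_j+tj/m$, where $t>0$ tends to zero along the sequence.

The limit is unchanged, and the knots are now strictly increasing for every input. By dominated convergence, the mean square errors converge to the error in Step 1.

**Step 3: Trunk nets.** Let $\Phi$ be the piecewise linear function with $\Phi(j/m)=x_j$. It is a homeomorphism of $[0,1]$ and a combination of $m$ fixed hat functions, each of which is a ReLU network. Moreover, almost everywhere,
$$S_p\circ\Phi(\xi)=\sum_{j,l}c_{jl}\,(m\xi-j+1)^l\,\mathbf 1_{[(j-1)/m,\,j/m]}(\xi).$$
Approximate these $mD$ fixed functions in $L^2$ by ReLU networks. Since $\Phi'\le m$ and the coefficients are bounded, the additional error can be made uniformly as small as we wish. ∎

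## Appendix C. Proof of Theorem 3.3

**Step 1: The data.** Fix a smooth nondecreasing function $X_0$ with $X_0(y+1)=X_0(y)+1$ and $X_0=1/2$ on $[1/4,3/4]$. Fix $b\in C_c^\infty(0,1)$ with $0\le b\le1$ and $b=1$ on $[1/4,3/4]$. For $N\ge1$ let $h=1/(4N)$, and let $W_\sigma$ be the $1$-periodic function given on $[0,1]$ by
$$W_\sigma(y)=\sum_{j=1}^N\sigma_j\,b\Big(\frac{y-3/8}{h}-j+1\Big).$$

Let $\alpha\in(0,1)$ be a small constant, to be chosen in terms of $s$ only. Assume $\varepsilon\le(\alpha h)^2$, and set
$$a=\max\Big\{h^{s-1},\frac{\varepsilon}{(\alpha h)^2}\Big\}\le1,\qquad X_\sigma(y)=(1-a)X_0(y)+ay+\alpha h^sW_\sigma(y).$$
For small $\alpha$ we have $X_\sigma'\ge a/2$. The data $\bar u_\sigma(y)=(f')^{-1}((X_\sigma(y)-y)/T)$ are smooth and periodic, and lie in $\mathcal A^s_{M_0,0}$ for some $M_0=M_0(s,f,T)$. Let $\mu$ be the uniform measure on these data, and put $u_\sigma=\mathcal G(\bar u_\sigma)$.

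**Step 2: The solutions.** Let $J=[\frac12-\frac a8,\frac12+\frac a8]$. For $x\in J$ put
$$y_1=\tfrac12+(x-\tfrac12)/a\in[\tfrac38,\tfrac58],\qquad y_0=X_\sigma^{-1}(x).$$
For all $y$,
$$X_\sigma(y)-x=a(y-y_1)+\alpha h^sW_\sigma(y)+(1-a)\big(X_0(y)-\tfrac12\big).\tag{C.1}$$
Taking $y=y_1$ and using $X_\sigma'\ge a/2$ gives $|y_0-y_1|\le2\alpha h^s/a\le2\alpha h$.

If $\nu>0$, apply (2.4) with $G=(y-y_0)^{2l-1}$ to get
$$\tfrac a2\,\mathrm E_x(y-y_0)^{2l}\le(2l-1)\,\varepsilon\,\mathrm E_x(y-y_0)^{2l-2}.$$
If $\nu=0$, let $\mathrm P_x$ be the point mass at $y_0=Y(x)$. In both cases, since $\varepsilon/a\le(\alpha h)^2$,
$$\mathrm E_x[y]=Y(x),\qquad \mathrm E_x[X_\sigma(y)]=x,\qquad \mathrm E_x|y-y_1|^l\le C_l(\alpha h)^l.$$

We have $|W_\sigma(y)-W_\sigma(y_1)|\le C|y-y_1|/h$. We also have $|X_0(y)-\frac12|\le C|y-y_1|^s$, because the left side vanishes within distance $1/8$ of $y_1$ and grows linearly. Taking expectations in (C.1) and using $s\ge2$, we obtain
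$$y_1-Y(x)=\frac{\alpha h^s}{a}\big(W_\sigma(y_1)+O(\alpha)\big),$$
with an implied constant depending only on $s$. Fix $\alpha$ so that the $O(\alpha)$ term is at most $1/2$ in absolute value.

The function $\ell(x)=(x-y_1)/T$ is affine in $x$. By (2.1),
$$\sigma_j\big(f'(u_\sigma)-\ell\big)\ge\frac{\alpha h^s}{2aT}\quad\text{on the middle half of the $j$th cell of }J.$$

**Step 3: Conclusion.** We have $|J|=a/4\ge h^s=(4N)^{-s}$. In (P2), the hypotheses of Lemma 3.1 hold with $F=\ell$, $\Lambda=1$ and $A\simeq h^s/a$.

In (P1) we have $a=h^{s-1}$, and $(f')^{-1}$ is increasing and bi-Lipschitz on bounded sets. Take $F=(f')^{-1}\circ\ell$ and $A\simeq h^s/a=h$. Then $\operatorname{Lip}F\lesssim1/a\simeq AN/|J|$, so the hypotheses hold with $\Lambda=\Lambda(s,f,T)$.

Now choose $N=Rn$. The assumption $\varepsilon\le(\alpha h)^2$ follows from $\nu\le cn^{-2}$ if $c$ is small. Applying the lemma to the spans of the two sets of trunk functions gives
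$$\mathcal E\gtrsim A|J|^{1/2}\simeq h^sa^{-1/2}\simeq n^{-s}(n^{1-s}+\nu n^2)^{-1/2},$$
which is the claimed bound. ∎

## Appendix D. Proof of Proposition 3.4

In this appendix constants depend only on $s$, $K$, and the order of any moment or cumulant under discussion. Put
$$\psi=X'/L\quad\text{off }B,\qquad \delta=\varepsilon/L\le1,\qquad r=|\psi|^{1/(s-1)}.$$

We use the following theorem of Tarama [18]; see also [6, Theorems A and 2.2]. *Let $q\ge1$ be an integer, and let $\psi\in W^{q,\infty}$ be real-valued on an interval of length at most $9$, with $|\psi^{(i)}|\le1$ for $0\le i\le q$. Then $|\psi|^{1/q}$ is absolutely continuous, and its derivative has $L^1$ norm at most $C(q)$.* The case $q=1$ is elementary.

Applying this between consecutive points of $B$, with $r'$ denoting the derivative off $B$, gives
$$\int_{-4}^5|r'|\le C.\tag{D.1}$$

**Step 1: A partition of the $y$-axis.** For a dyadic interval $I\subset[0,1)$, let $I^*$ be the closed concentric interval of length $9|I|$. Define
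$$\omega(I)=\begin{cases}|I|\sup_{I^*}|\psi|+|I|^s,&I^*\cap B=\emptyset,\\2,&\text{otherwise},\end{cases}\qquad t(I)=\max\Big\{n^{-s},\frac\delta{|I|}\Big\}.$$
Then $\operatorname{osc}_{I^*}X\le9L\omega(I)$. Call $I$ *regular* if
$$I^*\cap B=\emptyset,\qquad\sup_{I^*}|\psi|\ge|I|^{s-1},\qquad\inf_{I^*}|\psi|\ge\tfrac12\sup_{I^*}|\psi|.$$

Bisect $[0,1)$ repeatedly. Stop at $I$ as soon as $I$ is regular, or $\omega(I)\le t(I)$, or $|I|\le n^{-s}/2$. This gives a finite partition $\mathcal I$. Set $\omega_I=\max\{\omega(I),t(I)\}$. Every $I\in\mathcal I$ is of at least one of four types:

* (a) $I$ is regular and $\omega_I=\omega(I)$;
* (b) $\omega_I=\delta/|I|$;
* (c) $\omega_I=n^{-s}$;
* (d) $I^*$ meets $B$, $|I|\le n^{-s}/2$, and $\delta<n^{-s}$.

To see this, suppose that (a), (b) and (c) all fail. Then $\omega(I)>t(I)$ and $|I|\le n^{-s}/2$. If $I^*$ avoided $B$, we would have $\omega(I)\le2|I|\le t(I)$. So $I^*$ meets $B$, and $\delta<2|I|\le n^{-s}$.

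For type (a), $X'$ has constant sign on $I^*$. The interpolation inequality $|I|^i\sup_{I^*}|\psi^{(i)}|\le C(\sup_{I^*}|\psi|+|I|^{s-1})$, valid for $0\le i\le s-1$, then gives
$$|X'|\simeq L\omega_I/|I|,\qquad|X^{(i)}|\le CL\omega_I|I|^{-i}\quad(1\le i\le s)\qquad\text{on }I^*.\tag{D.2}$$

We claim that
$$\sum_{I\in\mathcal I}\omega_I^{1/s}\le C.\tag{D.3}$$
This is clear if $\mathcal I=\{[0,1)\}$. Otherwise each $I\in\mathcal I$ has a parent $P$ at which we did not stop. Since $\omega(I)\le\omega(P)$ and $t(I)\le2t(P)<2\omega(P)$, we have $\omega_I\le2\omega(P)\le4$.

Suppose first that $P^*\cap B=\emptyset$. As $P$ is not regular,
$$\sup_{P^*}r\le|P|+C\int_{P^*}|r'|.$$
Let $H$ be one plus the uncentered Hardy–Littlewood maximal function of $|r'|\mathbf 1_{[-4,5]}$. The right side is at most $C|I|\inf_IH$, and so
$$\omega_I^{1/s}\le C\int_IH^{1-1/s}.$$
The weak $(1,1)$ inequality and (D.1) give $\int_0^1H^{1-1/s}\le C$. This bounds the total contribution of these intervals to (D.3).

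Suppose next that $P^*$ meets $B$. There are at most $C$ such intervals $I$ of each length. Put $\rho=\max\{\delta,n^{-s}\}$. Since we did not stop at $P$, we have $|I|>\rho/4$. If $I^*$ meets $B$, then stopping at $I$ forces $|I|\le\rho/2$, so $\omega_I\le4\le2\rho/|I|$. If $I^*$ avoids $B$, then $\omega_I\le2|I|+\rho/|I|$. The sum of $(2|I|+2\rho/|I|)^{1/s}$ over dyadic lengths between $\rho/4$ and $1$ is bounded. This proves (D.3).

**Step 2: Local estimates, and the inviscid case.** For $I\in\mathcal I$ let $J=Y^{-1}(I)$. These intervals partition an interval of length one, and we ignore those with empty interior. For $x$ in the interior of $J$, write $d=\operatorname{dist}(x,\partial J)$. We will prove
$$|J|\le CL\omega_I\qquad\text{for every }I\in\mathcal I,\tag{D.4}$$
and, for types (a) and (b),
$$|Y^{(s)}(x)|\le C|I|\,d^{-s},\qquad|Y^{(s+1)}(x)|\le C|I|\Big(\frac{|I|\omega_I}{\delta}\Big)^{1/2}d^{-s-1}.\tag{D.5}$$
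The second bound is asserted only for $\delta>0$.

If $\nu=0$, then (2.2) gives $|J|\le\operatorname{osc}_{I^*}X$, which implies (D.4). Type (b) does not occur. For type (a), $Y$ coincides on $J$ with the inverse of $X|_{I^*}$. By (D.2) and scaling, this inverse lies in $W^{s,\infty}$ and $|Y^{(s)}|\le C|I|(L\omega_I)^{-s}$ almost everywhere. Since $d\le CL\omega_I$, (D.5) follows.

In Steps 3 and 4 we assume $\nu>0$.

**Step 3: Concentration of $\mathrm P_x$.** Put $w=(y-Y(x))/|I|$ and $\lambda=d|I|/\varepsilon$. Note that $|w|\le4$ implies $y\in I^*$. Since $Y$ varies by at most $|I|$ on $J$, the first identity in (2.3) with $t=\pm d$ gives
$$\mathrm E_x[e^{\pm\lambda w}]\le e^\lambda,\qquad\text{and hence}\qquad \mathrm P_x(\pm w\ge1+t)\le e^{-\lambda t}\quad(t\ge0).\tag{D.6}$$

Suppose $\lambda\ge2$. The density of $w$ is continuous. It is at least $(1-2e^{-2})/4>e^{-2}$ somewhere in $[-2,2]$, and at most $e^{-2}$ somewhere in each of $[-3,-2]$ and $[2,3]$. Its logarithmic derivative has the sign of $x-X(y)$. Therefore there are points $y_-<y_+$, both within $3|I|$ of $Y(x)$, with
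$$X(y_-)<x<X(y_+).\tag{D.7}$$
This applies whenever $d\ge2\varepsilon/|I|$. Hence $|J|\le4\varepsilon/|I|+\operatorname{osc}_{I^*}X$, which proves (D.4). It also follows that
$$\lambda\le C|I|\omega_I/\delta.\tag{D.8}$$

Now suppose that $\lambda$ is bounded by a constant. By (D.6), $\mathrm E_x[\cosh(\lambda w)-1]\le C\lambda$. So every moment of $\lambda w$ of order at least two is $O(\lambda)$. As $\lambda w$ has mean zero, the same holds for its cumulants. By (2.3),
$$|Y^{(j)}(x)|=|I|\,d^{-j}\lambda^{-1}|\kappa_{j+1}(\lambda w)|\le C|I|\,d^{-j}\qquad(j\ge1).$$
Since $|I|\omega_I\ge\delta$, this proves (D.5) whenever $\lambda<2$. By (D.8), it also proves (D.5) on all of $J$ for type (b).

**Step 4: Cumulants for type (a) with $\lambda\ge2$.** By (D.7), $X$ is increasing on $I^*$, and $X(y_0)=x$ for some $y_0$ within $3|I|$ of $Y(x)$. Define
$$a=X'(y_0),\qquad\eta=\lambda^{-1/2},\qquad z=\frac{y-y_0}{\eta|I|},\qquad F(z)=\frac{X(y)-x}{a\eta|I|}.$$
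On $\{|w|\le4\}$, regularity and (D.2) give
$$zF(z)\ge\frac{z^2}2,\qquad F(z)=z+\sum_{i=2}^{s-1}c_i\eta^{i-1}z^i+O(\eta^{s-1}|z|^s),\qquad|c_i|\le C.\tag{D.9}$$
In the variable $z$, identity (2.4) becomes
$$\mathrm E_x[F(z)G(z)]=\gamma\,\mathrm E_x[G'(z)],\qquad\gamma=\frac d{a|I|}\le C,\tag{D.10}$$
where the bound on $\gamma$ follows from (D.2) and (D.4).

Let $\chi(z)$ be a smooth cutoff with values in $[0,1]$, equal to one for $|w|\le3$, vanishing for $|w|\ge4$, and satisfying $|\chi'|\le C$. Since $|z|\le(|w|+3)/\eta$, (D.6) implies
$$\mathrm E_x\big[(1+|z|)^k\mathbf 1_{\{|w|\ge3\}}\big]\le C_k\eta^{-k}e^{-1/\eta^2}\le C_k'\eta^{s-1}.\tag{D.11}$$
Take $G=\chi z^{2l-1}$ in (D.10). With (D.9) and (D.11), this gives $\mathrm E_x[z^{2l}]\le C_l(1+\mathrm E_x[z^{2l-2}])$. By induction, all moments and cumulants of $z$ are bounded.

To improve the bound on the cumulants, set
$$\Psi(t)=\log\mathrm E_x[e^{tz}],\qquad A_j(z)=\partial_t^j\,e^{tz-\Psi(t)}\big|_{t=0}.$$
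These Appell polynomials have bounded coefficients. For $j\ge1$ they satisfy $A_j'=jA_{j-1}$ and $\mathrm E_x[A_j]=0$. Moreover,
$$\mathrm E_x[z^iA_j]=\partial_t^j\big(e^{-\Psi}\partial_t^ie^{\Psi}\big)\big|_{t=0}.$$
For $i=1$ this equals $\kappa_{j+1}(z)$. In general it is a fixed linear combination of products
$$\kappa_{k_1}(z)\cdots\kappa_{k_l}(z),\qquad l\le i,\qquad k_1+\dots+k_l=i+j.\tag{D.12}$$

For $j\ge2$, take $G=\chi A_j$ in (D.10). The right side is $O(\eta^{s-1})$, by (D.11) and $\mathrm E_x[A_j']=0$. Expanding the left side by (D.9), and removing the cutoff by (D.11), we find
$$\kappa_{j+1}(z)=-\sum_{i=2}^{s-1}c_i\eta^{i-1}\,\mathrm E_x[z^iA_j]+O(\eta^{s-1}).\tag{D.13}$$

We now show by induction on $m=0,\dots,s-1$ that
$$|\kappa_k(z)|\le C_k\,\eta^{\min\{(k-2)_+,\,m\}}\qquad\text{for all }k\ge1.\tag{D.14}$$
The cases $m=0$ and $k\le2$ are already known. Assume (D.14) for some $m\le s-2$. In (D.12) we have $\sum_p(k_p-2)_+\ge i+j-2l\ge j-i$, so each product is $O(\eta^{\min\{j-i,m\}})$. The $i$th term in (D.13) is therefore $O(\eta^{\min\{j-1,m+i-1\}})$. Since $i\ge2$ and $s-1\ge m+1$, this proves (D.14) for $m+1$.

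In particular, $|\kappa_{j+1}(z)|\le C\eta^{s-1}$ for $j\in\{s,s+1\}$. Using (2.3) and $\varepsilon=\eta^2d|I|$,
$$|Y^{(j)}(x)|=|I|\,d^{-j}\eta^{1-j}|\kappa_{j+1}(z)|\le C|I|\,d^{-j}\lambda^{(j-s)/2}.$$
Together with (D.8), this completes the proof of (D.5).

**Step 5: The mesh.** We use a standard graded mesh. Suppose that $\operatorname{osc}_JY\le A$ and $|Y^{(j)}|\le Ad^{-j}$ on $J$. Place knots at the distances $\frac12|J|(i/k)^{2j+1}$, $0\le i\le k$, from each endpoint of $J$.

The $i$th cell from an endpoint has length at most $C|J|i^{2j}k^{-2j-1}$. For $i\ge2$, its length is also at most $C/i$ times its distance from $\partial J$, so a Taylor polynomial of degree $j-1$ has error at most $CAi^{-j}$ on it. On the first cell a constant has error at most $A$. Summing over the cells, we obtain a spline $S$ with $2k$ pieces and
$$\|Y-S\|_{L^2(J)}^2\le CA^2|J|\,k^{-2j}.\tag{D.15}$$

Choose $k_I=\lceil n\omega_I^{1/s}\rceil$. Since $\omega_I\ge n^{-s}$, we have $k_I\le2n\omega_I^{1/s}$, and (D.3) gives $\sum_Ik_I\le Cn$. Put $a_I=\omega_I/|I|$. For types (a), (b) and (c) we claim that at most $2k_I$ pieces of degree at most $s$ suffice for
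$$\|Y-S\|^2_{L^2(J)}\le CLn^{-2s}\frac{|I|}{\max\{a_I,\delta n^2\}}.\tag{D.16}$$

For types (a) and (b), use (D.4), (D.5) and (D.15) with $k=k_I$. The choice $j=s$ gives the bound
$$CL|I|^2\omega_Ik_I^{-2s}\le CLn^{-2s}|I|/a_I .$$
If $\delta>0$, the choice $j=s+1$ multiplies this bound by $C|I|\omega_I/(\delta k_I^2)$. This factor is at most $Ca_I/(\delta n^2)$, because $\omega_I\ge|I|^s$ implies $k_I\ge n|I|$. The better of the two choices gives (D.16).

For type (c), a constant has squared error at most $|I|^2|J|\le CL|I|^2n^{-s}=CLn^{-2s}|I|/a_I$. In this case $|I|^s\le\omega_I=n^{-s}$, so $\delta n^2\le|I|\omega_In^2\le a_I$. Thus (D.16) holds again.

For every $I\in\mathcal I$ we have $a_I\ge|\psi|$ on $I\setminus B$, and
$$a_I\ge\max\{|I|^{s-1},\,n^{-s}/|I|\}\ge n^{1-s}.$$
The sum of the bounds (D.16) is therefore at most
$$CLn^{-2s}\int_0^1\frac{dy}{|\psi(y)|+n^{1-s}+\delta n^2}.\tag{D.17}$$

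It remains to treat type (d). These intervals all have the same length, namely the largest dyadic number not exceeding $n^{-s}/2$, so there are at most $C$ of them. On each corresponding $J$, a constant has squared error at most $|I|^2\le n^{-2s}$. They occur only when $\delta n^2\le1$, and then the integral in (D.17) is at least $1/3$. Their contribution is therefore absorbed in (D.17).

Since $Y(x)-x$ is periodic, one additional knot transfers the approximation to $[0,1]$. Substituting $\psi=X'/L$ and $\delta=\varepsilon/L$ in (D.17) gives the proposition. ∎
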